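\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eR}{\varepsilon_{\mc R}}
\newcommand{\eY}{\varepsilon_{\mc Y}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\SA}{|\mc S||\mc A|}
\newcommand{\alg}{\textup{\texttt{MR-Async-Q}}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\SIGN}{\mathtt{SIGN}}
\newcommand{\clip}{\mathtt{clip}}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bf Minimax-Optimal Asynchronous Q-Learning under Reward and State Corruption via Multiscale Batching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
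We study how accurately the optimal $Q$-function of a discounted Markov decision process can be learned from an asynchronous data stream when rewards are heavy-tailed and both rewards and next states are Huber-contaminated. Maity and Mitra recently proved an $\ell_\infty$ error bound whose statistical term scales as $(1-\gamma)^{-5/2}$. We give an algorithm, \alg, that improves this to $(1-\gamma)^{-3/2}$. We also prove a lower bound which, after a burn-in nearly linear in $(1-\gamma)^{-1}$, matches the new guarantee up to a constant factor, including both corruption terms and the logarithm. The algorithm stores neither samples nor a transition model, accepts Markovian data, and returns a policy as accurate as its value estimate. It is not told the corruption probabilities. At the cost of an iterated logarithm, it also needs neither the sample size nor the visitation probabilities.
\end{abstract}

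\section{Introduction}
A reinforcement learning (RL) agent knows its environment only through the rewards and transitions reported to it. If some reports are false, the agent may pay twice. It incurs a bias that no amount of data removes, and its precautions may slow its learning from the honest reports. This paper determines the first cost for tabular discounted problems and shows that the second is only a constant factor.

\textbf{The Setting.} We adopt the model of Maity and Mitra~\cite{source}. One state-action pair is sampled at each step. An adversary replaces the reward with probability $\eR$ and the reported next state with probability $\eY$. Clean rewards are only assumed to have finite variance. We ask for the smallest achievable error after $T$ steps, and whether a streaming algorithm can attain it.

\textbf{Related Work.} Asynchronous $Q$-learning with corrupted rewards was analyzed in~\cite{mm25}, which proved an $\Omega(\sqrt{\eR})$ lower bound and asked for an algorithm that knows neither the corruption level nor the visitation probabilities. The closest work, and to our knowledge the best bound under joint corruption, is~\cite{source}. Its statistical term has horizon dependence $(1-\gamma)^{-5/2}$, as does that of the later federated work~\cite{mmfed}. Corrupted transitions also appear in episodic offline RL~\cite{offline}, where the adversary chooses which samples to alter.

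For clean data with bounded rewards, the optimal exponent is $3/2$~\cite{azar,barrier}, and the generative-model sample complexity is now known up to absolute constants~\cite{zurek}. Model-free variance reduction attains this exponent after a burn-in~\cite{sidford,wainwright,liasync,jin}. A recent preprint~\cite{modelfree} attains it, up to logarithms, over the full accuracy range without storing a model. We therefore claim no priority for that feature of our result on clean data. We know~\cite{modelfree} only through its stated results, so its techniques may overlap with ours. Our contributions concern corrupted, heavy-tailed, asynchronous data.

$\bullet$ \textbf{Algorithmic Contribution.} Section~\ref{sec:alg} presents \alg, which tracks the Bellman update of a slowly decreasing value function using batches on dyadic time scales. It keeps $O(\SA\log\frac{e}{1-\gamma})$ numbers in memory, however long the stream is. This answers the memory question in the conclusion of~\cite{source} and the adaptivity question in~\cite[Remark~1]{mm25}.

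$\bullet$ \textbf{Theoretical Contribution.} Theorem~\ref{thm:main} reduces the statistical term of~\cite{source} by a factor of order at least $\sqrt{\log T}/(1-\gamma)$, under weaker assumptions. Theorem~\ref{thm:lower} shows that the resulting rate is minimax optimal. In particular, a state-corruption bias of order $\eY/(1-\gamma)^2$ is unavoidable until it reaches the trivial error.

\section{Background and Problem Formulation}
Consider a Markov decision process (MDP) with finite state and action sets $\mc S,\mc A$, kernel $P$, and discount factor $\gamma\in(0,1)$. Write $h:=1/(1-\gamma)$. The reward at $(s,a)$ has mean $R(s,a)\in[-\bar R,\bar R]$ and variance at most $\bar\sigma^2$, where $\bar R,\bar\sigma>0$ are known. Let $V^\mu$ be the value function of a policy $\mu$, and let $V^*,Q^*$ be the optimal value functions. For $f:\mc S\to\mathbb R$, put $Pf(s,a):=\sum_{s'}P(s'|s,a)f(s')$, so that $Q^*=R+\gamma PV^*$. We also define the \emph{Bellman slack} and the \emph{mean squared increment} of $f$:
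\[
Df(s,a):=f(s)-R(s,a)-\gamma Pf(s,a),\qquad
\mc E(f)(s,a):=\sum_{s'}P(s'|s,a)\bigl(f(s')-f(s)\bigr)^2 .
\]
Inequalities and squares of functions are entrywise, and $\clip_I$ is the projection onto the interval $I$.

\textbf{Adversarially Corrupted Observation Model.} Let $\mc F_t$ be generated by the pair $(s_t,a_t)$ and everything that precedes it. Given $\mc F_t$, a clean reward $r_t$ and a clean successor $s_t'$ are drawn from the MDP at $(s_t,a_t)$. Two possibly correlated coins, independent of the past and of $(r_t,s_t')$, come up heads with probabilities $\eR$ and $\eY$. On heads, the adversary replaces $r_t$ and $s'_t$, respectively, by values that may depend on the whole history. The learner sees $(s_t,a_t)$ and the resulting reports $(\tilde r_t,\tilde s_t)$. Our upper bound uses only that
\begin{equation}\label{eq:model}
\P(\tilde r_t\ne r_t\mid\mc F_t)\le\eR,\qquad \P(\tilde s_t\ne s'_t\mid\mc F_t)\le\eY .
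\end{equation}
We fix a design constant $\kappa\in(0,1)$ and assume $\eR\le(1-\kappa)/2$. For example, $\kappa=1/50$ covers every $\eR\le0.49$. The letters $C,c$ denote positive constants that depend only on $\kappa$ and may change from line to line.

\begin{problem}
From $T$ observations, compute $\widehat Q$ and a policy $\widehat\mu$ for which $\|\widehat Q-Q^*\|_\infty$ and $\|V^{\widehat\mu}-V^*\|_\infty$ are as small as possible with probability at least $1-\delta$.
\end{problem}

\textbf{Challenges and Research Gaps.} Suppose the pairs $(s_t,a_t)$ are drawn independently from the stationary law of a behavior policy, with smallest mass $\lmin$. With $\tilde\sigma=\max\{\bar R,\bar\sigma\}$, the bound of~\cite[Theorem~2]{source} is
\begin{equation}\label{eq:old}
\|\widehat Q-Q^*\|_\infty\le\frac{h\bar R}{T}+O\!\left(h^{5/2}\tilde\sigma\sqrt{\frac{\log T\,\log(T\SA/\delta)}{\lmin T}}+h^2\tilde\sigma\eY+h\bar\sigma\sqrt{\eR}\right).
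\end{equation}
Their algorithm stores each batch and uses $\eR$, $\lmin$ and $T$ as inputs. Its trimming rule requires $\eR\le1/12$.

The statistical term in~\eqref{eq:old} loses $\sqrt h$ because each of about $h\log T$ epochs estimates the Bellman update from scratch. It loses another $\sqrt h$ because look-ahead noise is bounded by its range instead of its variance. We must recover both factors without storing data, and without knowing the level at which corruption overtakes sampling noise. We work under the following assumption.

\begin{assumption}\label{ass}
With respect to $\{\mc F_t\}$, the pairs $(s_t,a_t)$ form an irreducible, aperiodic, time-homogeneous Markov chain on $\mc S\times\mc A$.
\end{assumption}
Let $\lambda$ be its stationary law and $\lmin:=\min_{s,a}\lambda(s,a)$. Let $\tmix\ge1$ be the number of steps needed to come within total variation distance $1/4$ of $\lambda$ from every start. The i.i.d.\ model of~\cite{source} has $\tmix=1$. A single ergodic trajectory, with $s_{t+1}=s_t'$, is also covered.

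\section{Robust Estimation under Huber Corruption}
A \emph{batch with quota $N$} reads the stream until every pair has been visited $N$ times, and uses the first $N$ visits to each pair. Batches are run one after another. The sums below range over the used visits to $(s,a)$, so each estimator needs one counter and one running sum per pair.

The first estimator refines a reward estimate $\widehat R$ of accuracy $\rho$. Given a confidence parameter $\Lambda>0$, set $\tau:=\rho/2+2\bar\sigma^2/(\kappa\rho)$, run a batch with quota $M:=\lceil160\tau\Lambda/(\kappa^2\rho)\rceil$, and return
\begin{equation}\label{eq:sign}
\SIGN[\widehat R,\rho,\Lambda](s,a):=\widehat R(s,a)+\frac\rho4\operatorname{sign}\Bigl(\sum_t\clip_{[-\tau,\tau]}\bigl(\tilde r_t-\widehat R(s,a)\bigr)\Bigr).
\end{equation}
This is a bisection step driven by Huber's clipped score~\cite{huber}. The second estimator is an optimistic estimate of $Pf$, from a batch with quota $N$:
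\begin{equation}\label{eq:opt}
\OPT[f,N,\theta](s,a):=\frac1N\sum_t\Bigl(f(\tilde s_t)+\theta\bigl(f(\tilde s_t)-f(s)\bigr)^2\Bigr).
\end{equation}
Its quadratic correction is chosen to control an exponential moment, in the spirit of Catoni~\cite{catoni}.

\begin{theorem}[\textbf{Streaming robust estimates}]\label{thm:est}
Fix a pair $(s,a)$, at which all tables below are evaluated, and fix $\rho,\Lambda>0$.

(a) Let $\widehat R$ be determined before the batch, and suppose $\rho\ge6\bar\sigma\sqrt{\eR}/\kappa$. Then
\[
\P\bigl(|\widehat R-R|\le\rho\ \text{ and }\ |\SIGN[\widehat R,\rho,\Lambda]-R|>3\rho/4\bigr)\le e^{-\Lambda}.
\]

(b) Fix finitely many distinct batches, indexed by $i$, with deterministic parameters satisfying $\theta_iN_i=\Lambda/\rho$ and $\theta_iW_i\le1/3$. Let $f_i$ be determined before batch $i$, with $\max f_i-\min f_i\le W_i$. With probability at least $1-2e^{-\Lambda}$,
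\[
-\rho-\eY\sum_iW_i\ \le\ \sum_i\bigl(\OPT[f_i,N_i,\theta_i]-Pf_i\bigr)\ \le\ \rho+2\eY\sum_iW_i+3\sum_i\theta_i\mc E(f_i).
\]
\end{theorem}
The proof is in Appendix~\ref{app:est}.

\begin{remark}
We apply~\eqref{eq:sign} with geometrically decreasing $\rho$. Once $\rho$ is too small for part (a), the adversary may control every sign, but the remaining steps sum to $O(\bar\sigma\sqrt{\eR}/\kappa)$. Hence $\eR$ need not be known. See~\cite{jain} for adaptation to an unknown corruption level in batch estimation.
\end{remark}

\section{The Proposed Algorithm}\label{sec:alg}
\textbf{Multiscale Robust Asynchronous $Q$-Learning} (\alg, Algorithm~\ref{alg}) maintains a decreasing upper estimate $v$ of $V^*$, a policy $\widehat\mu$, and an increasing lower estimate $w$ of $V^{\widehat\mu}$. It runs in phases $\ell=0,1,\dots$ of $K$ epochs each, where
\[
J:=\lceil\log_2(9h)\rceil,\qquad K:=2^J-1\in[8h,18h].
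\]
Phase $\ell$ has resolution $\rho=\rho_\ell$ and confidence parameter $L_\ell$, given by
\[
\rho_\ell:=(3/4)^\ell\bar R,\qquad L_\ell:=\log\bigl(20\SA(1+|\ell-\ell_\star|)^2/\delta\bigr).
\]
The integer input $\ell_\star\ge0$ decides how the failure probability is shared among phases. We suppress $\ell$ from the remaining notation. Each scale $j\in\{0,\dots,J\}$ has a range $W_j$, a weight $\eta_j$, and a confidence parameter $\Lambda_j$:
\[
(W_j,\eta_j,\Lambda_j):=\Bigl(2^j\rho,\ \frac1{12J},\ L_\ell+\log K\Bigr)\ \ (j<J),\qquad
(W_J,\eta_J,\Lambda_J):=\Bigl(4K\bar R,\ \frac{\rho}{16\bar R},\ L_\ell\Bigr).
\]
Put $N_j:=\lceil12W_j\Lambda_j/(\eta_j\rho)\rceil$, $\theta_j:=\Lambda_j/(\rho N_j)$, and $\OPT_j[f]:=\OPT[f,N_j,\theta_j]$. Then
\begin{equation}\label{eq:params}
\theta_jW_j\le\frac{\eta_j}{12},\qquad \eta:=\sum_{j=0}^J\eta_j\le\frac16,\qquad\sum_{j=0}^JW_j\le5K\bar R,\qquad\sum_{j=0}^J\eta_jW_j\le\frac{K\rho}3 .
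\end{equation}

\begin{algorithm}[h]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\gamma,\bar R,\bar\sigma,\delta,\kappa,\ell_\star$.
\State Set $v\equiv h\bar R$, $w\equiv-h\bar R$, $\widehat R=\widehat Q=0$, and let $\widehat\mu$ be any deterministic policy.
\For{phase $\ell=0,1,\dots$}
\State $v_0\gets v$.
\For{epoch $k=0,\dots,K-1$}
\State Compute $Q_k$ from a fresh batch by~\eqref{eq:Q}, and set $\widehat Q\gets\clip_{[-h\bar R,h\bar R]}(Q_k)$.
\State Compute $v_{k+1}$ by~\eqref{eq:v} and $y_{k+1}$ by~\eqref{eq:y}.
\State Wherever $y_{k+1}(s)>w(s)$, set $w(s)\gets y_{k+1}(s)$ and $\widehat\mu(s)\gets\arg\max_aQ_k(s,a)$.\label{line:w}
\EndFor
\State Set $v\gets v_K$ and, from a fresh batch, $\widehat R\gets\SIGN[\widehat R,\rho_\ell,L_\ell]$.
\EndFor
\State \textbf{Output:} the current $(\widehat Q,\widehat\mu)$, whenever the stream ends.
\end{algorithmic}
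\end{algorithm}

$\bullet$ \textbf{Multiscale Bellman Estimation.} For $k\ge1$, let $2^j$ be the largest power of two dividing $k$. The tables are
\begin{equation}\label{eq:Q}
Q_0:=\widehat R+3\rho+\gamma\,\OPT_J[v_0],\qquad Q_k:=Q_{k-2^j}+\gamma\,\OPT_j[v_k-v_{k-2^j}].
\end{equation}
Long increments are thus estimated rarely with large batches, and short increments often with small ones. Nested reference points of this kind are used for stochastic optimization in~\cite{nested}.

$\bullet$ \textbf{Stabilizing the Update via Truncation.} The upper estimate moves down by at most $\rho$ per epoch:
\begin{equation}\label{eq:v}
v_{k+1}(s):=\clip_{[v_k(s)-\rho,\;v_k(s)]}\bigl(\max_aQ_k(s,a)\bigr).
\end{equation}
Truncating value iteration to reduce variance is due to Jin et al.~\cite{jin}. Here it also limits the effect of a false next state on each increment.

$\bullet$ \textbf{Certifying the Policy.} For $0\le k\le K$ and $0\le j\le J$, let $k_j:=2^j\lfloor k/2^j\rfloor$, so that $k_0=k$ and $k_J=0$. Put $v_k^{(j)}:=v_{k_j}$ and $v_k^{(J+1)}:\equiv h\bar R$, and define
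\[
u_{k,j}:=v_k^{(j+1)}-v_k^{(j)},\qquad\phi_{k,j}:=v_k^{(j+1)}-\frac{u_{k,j}^2}{2W_j}.
\]
The candidate lower estimate is
\begin{equation}\label{eq:y}
y_k:=v_k-\sum_{j=0}^J\eta_j(\phi_{k,j}-v_k)-b_k,\qquad b_k:=\rho\Bigl(2K-k+2\sum_{j<J}\eta_jk_j\Bigr).
\end{equation}
The slack of $\phi_{k,j}$ will dominate the optimism added at scale $j$, so subtracting these terms removes that optimism. Certifying a policy by a monotone lower estimate follows Sidford et al.~\cite{sidford}.

\begin{remark}
At epoch $k$, only the tables $Q_{k_j}$ and vectors $v_{k_j}$ with $j\le J$ need to be kept from earlier epochs. The memory is therefore $O(\SA J)$ numbers. An epoch reads at least $\SA J$ samples, so the amortized work per sample is $O(1)$.
\end{remark}

\section{Main Result and Discussion}
Define the rate
\begin{equation}\label{eq:rate}
\Psi(L):=\min\left\{h\bar R,\ \ \bigl(h^{3/2}\bar R+h\bar\sigma\bigr)\sqrt{\frac{L}{\lmin T}}+h^2\bar R\,\eY+h\bar\sigma\sqrt{\eR}\right\}
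\end{equation}
and the burn-in factor $G:=\bigl(\log^2(eh)+\tmix\bigr)\log\bigl(e\SA h\log(eT)/\delta\bigr)$.

\begin{theorem}[\textbf{Upper bound}]\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} after $T\ge1$ observations satisfies
\begin{equation}\label{eq:main}
\max\bigl\{\|\widehat Q-Q^*\|_\infty,\ \|V^{\widehat\mu}-V^*\|_\infty\bigr\}\le C\,\Psi(L)+Ch\bar R\exp\Bigl(-\frac{c\lmin T}{hG}\Bigr)
\end{equation}
under either of the following choices.

(i) $L=\log(e\SA/\delta)$, and $\ell_\star$ is the least $\ell\ge0$ with $\rho_\ell\le\rho_\star:=\sqrt{(h\bar R^2+\bar\sigma^2)L/(\lmin T)}$.

(ii) $L=\log(e\SA\log(eT)/\delta)$ and $\ell_\star=0$. In this case the algorithm uses none of $\eR,\eY,\lmin,\tmix,T$, and~\eqref{eq:main} holds for all $T$ simultaneously.
\end{theorem}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
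There is a universal constant $c_0>0$ with the following property. Fix $|\mc S|\ge2$, $|\mc A|\ge3$, $\gamma\in[1/2,1)$, $\lmin\in(0,1/(\SA)]$, $\bar R,\bar\sigma>0$, $\eR,\eY\in[0,1/2)$, $T\ge1$ and $\delta\in(0,1/6]$. For every estimator $\widehat Q$, there are an MDP, an ergodic behavior policy and a Huber adversary with these parameters such that, in the i.i.d.\ model,
\[
\P\Bigl(\|\widehat Q-Q^*\|_\infty\ge c_0\,\Psi\bigl(\log(e\SA/\delta)\bigr)\Bigr)>\delta .
\]
\end{theorem}

\textbf{Discussion of Theorems~\ref{thm:main} and~\ref{thm:lower}.} The proofs are in Section~\ref{sec:analysis} and Appendix~\ref{app:lower}. We compare the terms with~\eqref{eq:old}.

$\bullet$ \textbf{Statistical term.} The coefficient $h^{5/2}\tilde\sigma\sqrt{\log T}$ becomes $h^{3/2}\bar R+h\bar\sigma$. The sample size needed to reach a given accuracy above the bias thus falls from order $h^5$ to order $h^3$. Reward noise alone contributes only order $h^2$.

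$\bullet$ \textbf{Corruption-induced bias.} The state-corruption term no longer grows with $\bar\sigma$, and Theorem~\ref{thm:lower} shows that both bias terms are necessary. They are attained without knowledge of either corruption probability.

$\bullet$ \textbf{Burn-in.} Put $x=\lmin T/(hG)$. Since $e^{-cx}\le Cx^{-1/2}e^{-cx/2}$, the last term of~\eqref{eq:main} is at most
\[
C\min\bigl\{h\bar R,\ \sqrt G\,e^{-cx/2}\,h^{3/2}\bar R/\sqrt{\lmin T}\bigr\}.
\]
It is absorbed by $\Psi(L)$ once $\lmin T\ge ChG\log G$. In the i.i.d.\ model $G$ is polylogarithmic, and beyond this threshold Theorems~\ref{thm:main}(i) and~\ref{thm:lower} agree up to a constant. Below it they differ by a factor of at most $C\sqrt G$. The same display shows that~\eqref{eq:main} is at most a constant times~\eqref{eq:old} wherever the latter applies, since it requires $T\ge h$. By comparison, \eqref{eq:old} improves on the trivial error $h\bar R$ only when $\lmin T\gtrsim h^3$.

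$\bullet$ \textbf{Markovian data.} The mixing time affects only the burn-in. On a single trajectory with exactly observed pairs, $s_{t+1}$ reveals the clean successor, so the learner could avoid state corruption altogether. This is why Theorem~\ref{thm:lower} concerns the i.i.d.\ model.

\section{Main Convergence Analysis}\label{sec:analysis}
We first show that an upper bound on $v-w$ shrinks geometrically on every sample path. We then show that, with high probability, $v$ and $w$ are valid upper and lower estimates up to the corruption bias. Write $\Delta_k:=v_k-v_{k+1}\in[0,\rho]$.

\begin{lemma}[\textbf{Pathwise bounds}]\label{lem:det}
The following hold in every phase.

(i) $0\le u_{k,j}\le W_j$ and $v_k\le\phi_{k,j}\le v_k^{(j+1)}$ for all $k\le K$ and $j\le J$.

(ii) $y_{k+1}\le y_k+\rho-(1+\eta)\Delta_k$ for all $k<K$.

(iii) After $k$ epochs, $y_k\le w$ and $v_k-w\le2K\rho$.
\end{lemma}
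\begin{proof}
(i) For $j<J$ we have $k_j-k_{j+1}\in\{0,2^j\}$, so~\eqref{eq:v} gives $0\le u_{k,j}\le2^j\rho$. The total decrease of $v$ over all phases is at most $K\sum_\ell\rho_\ell=4K\bar R$, which handles $j=J$. The bounds on $\phi_{k,j}$ follow from $0\le u_{k,j}^2/(2W_j)\le u_{k,j}$ and $v_k^{(j)}\ge v_k$.

(ii) For $j<J$, we claim that $\phi_{k,j}+2\rho k_j$ is nondecreasing in $k$. It is unchanged from $k$ to $k+1$ unless $2^j$ divides $k+1$. In that case $k_j$ increases by $2^j$, while (i) gives
\[
\phi_{k,j}-\phi_{k+1,j}\le v_{k_{j+1}}-v_{k+1}\le(k+1-k_{j+1})\rho\le2^{j+1}\rho .
\]
This proves the claim. Since $\phi_{k,J}$ does not depend on $k$, part (ii) follows from
\[
y_k=(1+\eta)v_k-\sum_{j<J}\eta_j(\phi_{k,j}+2\rho k_j)-\eta_J\phi_{k,J}-\rho(2K-k).
\]

(iii) Suppose $v_0-w\le2K\rho$ at the start of the phase. This holds in phase $0$ because $K\ge h$. The bound persists during the phase, as $v_k$ decreases and $w$ increases. Also $y_0\le v_0-2K\rho\le w$, and line~\ref{line:w} enforces $y_k\le w$ for $k\ge1$.

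For $j<J$ we have $\phi_{K,j}-v_K\le v_0-v_K\le K\rho$, and $\phi_{K,J}-v_K\le h\bar R-v_K\le4K\bar R$. At the end of the phase, therefore,
\[
v_K-w\le v_K-y_K\le\frac{K\rho}{12}+\frac{K\rho}4+\Bigl(K\rho+\frac{K\rho}6\Bigr)=\frac32K\rho_\ell=2K\rho_{\ell+1}.
\]
This is the hypothesis for the next phase.
\end{proof}

\begin{lemma}[\textbf{Length of a batch}]\label{lem:len}
For $\Lambda\ge1$, a batch with quota $N$ lasts at most $C(N+\tmix\Lambda)/\lmin$ steps, except with probability $\SA e^{-\Lambda}$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the transition matrix of the chain of pairs. Fix a pair $z$ and put $B=2\tmix$. By submultiplicativity of the largest total variation distance between rows~\cite[Chapter~4]{levin}, the oscillation of $\Pi^i\mathbf 1_z$ is at most $2^{-\lfloor i/\tmix\rfloor}$. Hence $f:=\sum_{i\ge0}(\Pi^i\mathbf 1_z-\lambda(z))$ has oscillation at most $B$. The function $F:=B+\max f-f$ takes values in $[B,2B]$ and satisfies
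\[
\Pi F=F+\mathbf 1_z-\lambda(z)\le F\exp\Bigl(\frac{\mathbf 1_z}B-\frac{\lambda(z)}{2B}\Bigr).
\]
Let $X_0,X_1,\dots$ be the pairs from the start of the batch, and let $S_n=\sum_{i<n}\mathbf 1_z(X_i)$. Then $F(X_n)\exp\bigl((\lambda(z)n/2-S_n)/B\bigr)$ is a supermartingale. Markov's inequality gives
\[
\P(S_n<N)\le2\exp\bigl((N-\lambda(z)n/2)/B\bigr).
\]
Take $n=\lceil2(N+B(\Lambda+1))/\lmin\rceil$ and a union bound over $z$.
\end{proof}

Corruption enters the rest of the analysis only through
\[
\xi:=\xi_{\mc R}+10K\bar R\,\eY,\qquad\text{where }\ \xi_{\mc R}:=12\bar\sigma\sqrt{\eR}/\kappa .
\]

\begin{lemma}[\textbf{Bellman estimation error}]\label{lem:good}
There is an event $\mc G$ with $\P(\mc G)\ge1-\delta$ on which, in every phase $\ell$ and for every $k<K$,
\begin{equation}\label{eq:sandwich}
-\xi\ \le\ Q_k-R-\gamma Pv_k\ \le\ 6\rho+\xi+3\gamma\sum_{j=0}^J\theta_j\mc E(u_{k,j}),
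\end{equation}
and the length of phase $\ell$ is at most
\begin{equation}\label{eq:length}
\frac C{\lmin}\Bigl[\frac{(h\bar R^2+\bar\sigma^2)L_\ell}{\rho_\ell^2}+h(J^2+\tmix)(L_\ell+\log K)\Bigr].
\end{equation}
\end{lemma}
\begin{proof}
Let $\mc B_k\subseteq\{0,\dots,J-1\}$ be the positions of the ones in the binary expansion of $k$. For $j<J$ outside $\mc B_k$ we have $u_{k,j}=0$. Note that $v_k=h\bar R-\sum_{j\le J}u_{k,j}$, and that adding a constant to $f$ adds the same constant to $\OPT_j[f]$. Unrolling~\eqref{eq:Q} thus gives
\begin{equation}\label{eq:unroll}
Q_k-R-\gamma Pv_k=\widehat R-R+3\rho+\gamma\sum_{j\in\mc B_k\cup\{J\}}\bigl(\OPT_j[-u_{k,j}]+Pu_{k,j}\bigr).
\end{equation}
The $j$-th term uses the batch of epoch $k_j$, and $u_{k,j}$ is determined before that batch.

In phase $\ell$, we exclude the failure events of the following statements, for all pairs:
\begin{itemize}
\item Theorem~\ref{thm:est}(a) for the reward batch, if $\rho_\ell\ge\xi_{\mc R}/2$;
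\item Theorem~\ref{thm:est}(b) for the batch of epoch $0$, with $\Lambda=L_\ell$;
\item Theorem~\ref{thm:est}(b) for the batches indexed by $\mc B_k$, for each $1\le k<K$, with $\Lambda=L_\ell+\log K$;
\item Lemma~\ref{lem:len}, with $\Lambda=L_\ell$ for the reward batch and epoch $0$, and with $\Lambda=L_\ell+\log K$ for the other epochs.
\end{itemize}
Theorem~\ref{thm:est}(b) applies by~\eqref{eq:params} and Lemma~\ref{lem:det}(i). The excluded probability in phase $\ell$ is at most $(1+2+2+3)\SA e^{-L_\ell}$. Its sum over $\ell$ is at most $\frac8{20}(\pi^2/3-1)\delta<\delta$. Let $\mc G$ be the remaining event.

Let $\ell_0\le\infty$ be the first phase with $\rho_{\ell_0}<\xi_{\mc R}/2$. Initially $\|\widehat R-R\|_\infty\le\rho_0$. By induction, on $\mc G$ the estimate used in each phase $\ell\le\ell_0$ has error at most $\rho_\ell$. All later updates move it by at most $\sum_{\ell\ge\ell_0}\rho_\ell/4=\rho_{\ell_0}$ in total. Hence $\|\widehat R-R\|_\infty\le\rho_\ell+\xi_{\mc R}$ in every phase. Substituting this and the two applications of Theorem~\ref{thm:est}(b) into~\eqref{eq:unroll}, with $\sum_jW_j\le5K\bar R$, proves~\eqref{eq:sandwich}.

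Finally, $N_J+M\le C(h\bar R^2+\bar\sigma^2)L_\ell/\rho^2$. Scale $j<J$ is used in at most $2^{J-1-j}$ epochs, each with quota $\lceil144J2^j(L_\ell+\log K)\rceil$. These quotas sum to at most $ChJ^2(L_\ell+\log K)$. Adding the bounds of Lemma~\ref{lem:len} over the $K+1$ batches gives~\eqref{eq:length}.
\end{proof}

The last term of~\eqref{eq:sandwich} can be much larger than $\rho$ at individual pairs. The next lemma bounds it by a Bellman slack. It is a pointwise form of the total-variance argument of~\cite{azar}. Zhang and Xie~\cite{zhangxie} bound the total variance of a difference of two optimistic value functions in a similar way.

\begin{lemma}[\textbf{Increments are controlled by slack}]\label{lem:energy}
Suppose $Df\ge-\xi$ and $Df'\ge-\xi$, and that $u:=f-f'$ satisfies $0\le u\le W$. Then $\phi:=f-u^2/(2W)$ satisfies
\[
0\le\gamma\,\mc E(u)\le2W(D\phi+\xi).
\]
\end{lemma}
\begin{proof}
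Expanding the square at $(s,a)$ gives
\[
\gamma\mc E(u)=\gamma P(u^2)-(2-\gamma)u(s)^2+2u(s)\bigl(u(s)-\gamma Pu\bigr).
\]
Here $u(s)-\gamma Pu=Df-Df'\le Df+\xi$, and $Df+\xi\ge0$. Since $0\le u(s)\le W$,
\[
\gamma\mc E(u)\le\gamma P(u^2)-u(s)^2+2W(Df+\xi)=2W(D\phi+\xi).\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{Validity of the two estimates}]\label{lem:valid}
On $\mc G$, every iterate $v_k$ satisfies $V^*\le v_k+h\xi$, and at all times $w\le V^{\widehat\mu}+2h\xi$.
\end{lemma}
\begin{proof}
\emph{Upper estimate.} We show that every iterate satisfies $Dv_k\ge-\xi$. The initial function $h\bar R$ has slack $\bar R-R\ge0$. If $Dv_k\ge-\xi$, then~\eqref{eq:v} and~\eqref{eq:sandwich} give, for all $(s,a)$,
\[
v_{k+1}(s)\ge\min\{v_k(s),Q_k(s,a)\}\ge(R+\gamma Pv_k)(s,a)-\xi\ge(R+\gamma Pv_{k+1})(s,a)-\xi .
\]
The induction continues across phases. Thus $v_k+h\xi$ dominates its own Bellman optimality update, and iterating that update gives $v_k+h\xi\ge V^*$.

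\emph{Lower estimate.} We show that the following invariant is maintained:
\begin{equation}\label{eq:inv}
w(s)\le(R+\gamma Pw)(s,\widehat\mu(s))+2\xi\qquad\text{for all }s .
\end{equation}
It holds for $w\equiv-h\bar R$. Since $w$ only increases, it persists at states that line~\ref{line:w} leaves unchanged.

Suppose that line changes state $s$ in epoch $k$, and let $a$ be the chosen maximizer of $Q_k(s,\cdot)$. By Lemma~\ref{lem:det}(iii), $y_{k+1}(s)>y_k(s)$. Lemma~\ref{lem:det}(ii) then forces $\Delta_k(s)<\rho$. The lower truncation in~\eqref{eq:v} is therefore inactive, so $v_{k+1}(s)\le Q_k(s,a)$.

By the first part of the proof, Lemma~\ref{lem:energy} applies to $f=v_k^{(j+1)}$ and $f'=v_k^{(j)}$. Together with $6\theta_jW_j\le\eta_j/2\le\eta_j/(1+\eta)$, it yields
\[
3\gamma\theta_j\mc E(u_{k,j})\le\frac{\eta_j}{1+\eta}(D\phi_{k,j}+\xi).
\]
Insert this in~\eqref{eq:sandwich} and use $v_k(s)-\Delta_k(s)\le Q_k(s,a)$. With all slacks evaluated at $(s,a)$, we get
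\[
(1+\eta)Dv_k-\sum_j\eta_jD\phi_{k,j}\le(1+\eta)\bigl(\Delta_k(s)+6\rho+\xi\bigr)+\eta\xi\le(1+\eta)\Delta_k(s)+7\rho+2\xi .
\]
The map $D$ is affine and the coefficients on the left sum to one. By~\eqref{eq:y}, the left side equals $D(y_k+b_k)=Dy_k+b_k/h$. As $b_k\ge K\rho\ge8h\rho$,
\[
y_k(s)+\rho-(1+\eta)\Delta_k(s)\le(R+\gamma Py_k)(s,a)+2\xi .
\]
The left side is at least $y_{k+1}(s)$ by Lemma~\ref{lem:det}(ii), and $y_k\le w$. This proves~\eqref{eq:inv} at $s$ after the update. Iterating~\eqref{eq:inv} under $\widehat\mu$ gives $w\le V^{\widehat\mu}+2h\xi$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Work on $\mc G$. By Lemmas~\ref{lem:det}(iii) and~\ref{lem:valid}, throughout a phase,
\[
0\le V^*-V^{\widehat\mu}\le2K\rho+3h\xi,\qquad\|v_k-V^*\|_\infty\le2K\rho+2h\xi .
\]
Since $\mc E(u_{k,j})\le W_j^2$, the last term of~\eqref{eq:sandwich} is at most $K\rho/12$ by~\eqref{eq:params}. Using $Q^*=R+\gamma PV^*$ and $K\ge8$, we obtain $\|Q_k-Q^*\|_\infty\le3K\rho+3h\xi$. Clipping to $[-h\bar R,h\bar R]$ does not increase this error.

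Let $\ell$ be the number of phases completed by time $T$. The output table comes from phase $\ell$ or $\ell-1$, or it is the zero table and $\ell=0$. In all cases, both errors in~\eqref{eq:main} are at most
\begin{equation}\label{eq:phaseerr}
\min\{2h\bar R,\ 4K\rho_\ell+3h\xi\}.
\end{equation}
The term $h\xi$ gives the two corruption terms of~\eqref{eq:rate}. It remains to bound $\rho_\ell$.

Phase $i$ lasts at least $N_J\ge(16/9)^i$ steps, so $\ell\le C\log(eT)$. Also $\ell_\star\le C\log(eT)$, because $\rho_\star\ge\bar R/\sqrt T$ in case (i). Hence $(J^2+\tmix)(L_i+\log K)\le CG$ for all $i\le\ell$. Moreover, $L_i\le L_\ell+2\log(1+\ell-i)$ implies $\sum_{i\le\ell}L_i/\rho_i^2\le CL_\ell/\rho_\ell^2$. Phase $\ell$ is unfinished at time $T$, so summing~\eqref{eq:length} gives
\[
\lmin T\le C(h\bar R^2+\bar\sigma^2)L_\ell/\rho_\ell^2+C(\ell+1)hG .
\]
If the second term is the larger, then $\rho_\ell\le C\bar R\exp(-c\lmin T/(hG))$ and~\eqref{eq:main} follows. Otherwise,
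\begin{equation}\label{eq:rho}
\rho_\ell^2\le C(h\bar R^2+\bar\sigma^2)L_\ell/(\lmin T).
\end{equation}

In case (ii), $L_\ell\le CL$, so~\eqref{eq:phaseerr} and~\eqref{eq:rho} give~\eqref{eq:main}. In this case $\mc G$ does not depend on $T$.

In case (i), it suffices to show $\rho_\ell\le C\rho_\star$, which is immediate if $\ell\ge\ell_\star$. If $\ell<\ell_\star$, then $\rho_\ell/\rho_\star>(4/3)^{\ell_\star-\ell-1}$, and hence $L_\ell\le CL\rho_\ell/\rho_\star$. Now~\eqref{eq:rho} gives $\rho_\ell^2\le C\rho_\star\rho_\ell$, as required.
\end{proof}

\section{Conclusion}
We determined the minimax $\ell_\infty$ error for learning $Q^*$ under joint Huber corruption of rewards and states, up to a constant factor after a nearly linear burn-in, and attained it with a streaming algorithm. During the burn-in, a polylogarithmic gap remains. The numerical constants are large and unoptimized, and we report no experiments. Removing the need to know $\bar R$ and $\bar\sigma$, and treating function approximation, are left open.

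\appendix
\section{Proof of Theorem~\ref{thm:est}}\label{app:est}
Whether step $t$ is a used visit to $(s,a)$ in a given batch is determined by $\mc F_t$. Suppose each such step is assigned a nonnegative factor with conditional mean at most one given $\mc F_t$. The running product is then a nonnegative supermartingale. By Ville's inequality, it ever reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$. All expectations below are conditional on $\mc F_t$.

(a) Put $d=\rho/2$ and $g=\bar\sigma^2/(\kappa d)$, so that $\tau=d+g$. If $|\widehat R-R|\le d$, the new error is at most $3\rho/4$ whatever the sign. By symmetry, assume $R-\widehat R\in(d,2d]$. It suffices to show that the sum in~\eqref{eq:sign} is positive except with probability $e^{-\Lambda}$.

With $Z=r_t-R$,
\[
\clip_{[-\tau,\tau]}(r_t-\widehat R)\ge\min\{d+Z,\tau\}=d+Z-(Z-g)_+\ge d+Z-\frac{Z^2}{4g}.
\]
The clean score therefore has mean at least $(1-\kappa/4)d$. The assumptions on $\eR$ and $\rho$ give
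\[
2\eR\tau=2\eR d+\frac{2\eR\bar\sigma^2}{\kappa d}\le(1-\kappa)d+\frac{\kappa d}4\le d .
\]
By~\eqref{eq:model}, the observed score $Y=\clip_{[-\tau,\tau]}(\tilde r_t-\widehat R)$ satisfies
\[
\E Y\ge(1-\kappa/4)d-2\eR\tau\ge\kappa d/2,\qquad\E Y^2\le\bar\sigma^2+4d^2+\eR\tau^2\le5d\tau .
\]
Take $\beta=\kappa/(20\tau)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\E e^{-\beta Y}\le\exp(-\kappa^2d/(80\tau))\le e^{-\Lambda/M}$. Apply Ville's inequality to the factors $e^{-\beta Y+\Lambda/M}$.

(b) At a used visit in batch $i$, put $x=\theta_i(f_i(\tilde s_t)-f_i(s))$ and $\bar x=\theta_i(Pf_i-f_i(s))$. Then $|x|\le1/3$, and~\eqref{eq:model} gives
\[
|\E x-\bar x|\le\eY\theta_iW_i,\qquad\E x^2\le\theta_i^2\mc E(f_i)+\eY\theta_i^2W_i^2 .
\]
For $|x|\le1/3$ we have $e^{-x-x^2}\le1-x$ and $e^{x+x^2}\le1+x+3x^2$. Therefore
\[
\E e^{-(x+x^2-\bar x)}\le e^{\eY\theta_iW_i},\qquad\E e^{x+x^2-\bar x}\le e^{3\theta_i^2\mc E(f_i)+2\eY\theta_iW_i}.
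\]
The sum of $x+x^2-\bar x$ over batch $i$ equals $(\Lambda/\rho)(\OPT[f_i,N_i,\theta_i]-Pf_i)$. Divide each exponential by its bound above, and apply Ville's inequality to the two products over all the batches. Taking logarithms and multiplying by $\rho/\Lambda=1/(\theta_iN_i)$ gives the claim.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use slowly exited states as in~\cite{azar}, and rare large rewards, the standard device behind $\sqrt{\eR}$ lower bounds. The current states are uncorrupted draws from the stationary law, which could itself reveal the kernel. We prevent this by perturbing two actions in opposite directions. Let $L=\log(e\SA/\delta)$ and $q=1/(2h)\le1/4$.

\textbf{The instances.} Split $\mc S$ into $\mc S_1$, of size $\lfloor|\mc S|/2\rfloor$, and its complement $\mc S_0$. In the base kernel, every action moves to each state of the other class with probability $q/|\mc S_0|$, and otherwise stays put. The exit probability is $q$ from $\mc S_1$ and some $q'\le q$ from $\mc S_0$. This chain is symmetric, irreducible and aperiodic, so its stationary law is uniform. The behavior policy gives probability $|\mc S|\lmin$ to every action but the last, which takes the remainder. The smallest visitation probability is then $\lmin$.

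Group the first $|\mc A|-1$ actions into disjoint pairs $(a_+,a_-)$. An index $\nu=(s,a_+,a_-)$ consists of a state $s\in\mc S_1$ and one such pair. There are $m=\lfloor|\mc S|/2\rfloor\lfloor(|\mc A|-1)/2\rfloor\ge\SA/12$ indices. We define two families, each with a base MDP $\mc M_0$ and alternatives $\mc M_\nu$. In $\mc M_0$, all policies have the same value function $V_0$.

\emph{Transition family}, with parameter $x\in(0,q]$. Rewards equal $\bar R$ on $\mc S_1$ and $0$ on $\mc S_0$. In $\mc M_\nu$, the exit probability at $(s,a_\pm)$ is $q\mp x$, with a uniform destination in $\mc S_0$. The behavior chain on states is unchanged. The function $V_0$ is constant on each class, and the difference between the classes is
\[
g=\frac{\bar R}{1-\gamma+\gamma(q+q')}\ge\frac{h\bar R}2 .
\]
Put $\alpha:=\gamma xg\ge xh\bar R/4$.

\emph{Reward family}, with parameter $p\in(0,1]$. The kernel is the base kernel, and $\alpha:=\min\{\bar R,\bar\sigma\sqrt p\}$. In $\mc M_0$, every reward equals $\alpha/p$ or $-\alpha/p$ with probability $p/2$ each, and zero otherwise. In $\mc M_\nu$, the reward at $(s,a_\pm)$ instead equals $\pm\alpha/p$ with probability $p$, and zero otherwise. All means are at most $\bar R$ in absolute value, and all second moments are at most $\bar\sigma^2$.

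In both families, $-DV_0$ computed in $\mc M_\nu$ equals $\pm\alpha$ at $(s,a_\pm)$ and zero elsewhere. A policy that plays $a_+$ at $s$ therefore gains $\alpha$ over $V_0$ for each discounted visit to $s$. It stays at $s$ with probability at least $1-q$, so
\begin{equation}\label{eq:sep}
\|Q^*_\nu-Q^*_0\|_\infty\ge V_\nu^*(s)-V_0(s)\ge\frac\alpha{1-\gamma(1-q)}\ge\frac{\alpha h}2 .
\end{equation}

Suppose an estimator has error below $\alpha h/4$ with probability at least $1-\delta$, for every member of a family and every adversary. Let $E=\{\|\widehat Q-Q_0^*\|_\infty\ge\alpha h/4\}$. By~\eqref{eq:sep}, the data laws satisfy
\begin{equation}\label{eq:test}
\P_0(E)\le\delta,\qquad\P_\nu(E)\ge1-\delta\quad\text{for all }\nu .
\end{equation}
We contradict~\eqref{eq:test} for four choices of parameter.

\textbf{Statistical terms.} Let the adversary leave the data unchanged. Take
\[
x=\min\bigl\{q,\sqrt{qL/(18\lmin T)}\bigr\}\qquad\text{or}\qquad p=\min\{1,L/(12\lmin T)\}.
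\]
Let $z_\nu$ be the likelihood ratio of one observation under $\mc M_\nu$ against $\mc M_0$, and put $\chi=\E_0(z_\nu-1)^2$. In the transition family, $\chi=2\lmin x^2/(q(1-q))\le3\lmin x^2/q$. In the reward family, $\chi=2\lmin p$. In both cases $T\chi\le L/6$.

Distinct indices perturb disjoint state-action pairs, so $\E_0z_\nu z_{\nu'}=1$ for $\nu\ne\nu'$. Also $e^L\le36m/\delta\le(m/\delta)^3$. The likelihood ratio $Z$ of $\frac1m\sum_\nu\P_\nu$ against $\P_0$ thus satisfies
\[
\E_0Z^2\le1+(1+\chi)^T/m\le1+e^{L/6}/m\le1+\delta^{-1/2}.
\]
By~\eqref{eq:test} and Cauchy--Schwarz, $(1-\delta)^2\le\P_0(E)\,\E_0Z^2\le\delta+\sqrt\delta$. This is false for $\delta\le1/6$.

\textbf{State corruption.} Suppose $\eY>0$, take $x=\min\{q,\eY/2\}$, and fix one index $\nu$. When the adversary acts at $(s,a_\pm)$, it reports either $s$ or a uniform state of $\mc S_0$. It chooses the latter with probability $1/2$ in $\mc M_0$, and with probability $1/2\pm x(1-\eY)/\eY\in[0,1]$ in $\mc M_\nu$. It changes nothing else. The observed exit probability is $(1-\eY)q+\eY/2$ in both MDPs. Hence $\P_\nu=\P_0$, contradicting~\eqref{eq:test}.

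\textbf{Reward corruption.} Suppose $\eR>0$ and take $p=\eR/2$. Consider the law with mass $\eR/2$ at each of $\pm\alpha/p$ and mass $1-\eR$ at zero. It dominates $1-\eR$ times every clean reward law in the family. The adversary can therefore make it the observed reward law at every pair. Again $\P_\nu=\P_0$, contradicting~\eqref{eq:test}.

\textbf{Combining the bounds.} For each of the four choices, every estimator has error at least $\alpha h/4$ with probability greater than $\delta$ on some instance. If $L\ge12\lmin T$, the first choice has $x=q$ and gives $\alpha h/4\ge h\bar R/32$, which suffices. Otherwise the four values of $\alpha h/4$ are at least a universal constant times
\[
\min\Bigl\{h\bar R,\,h^{3/2}\bar R\sqrt{\tfrac L{\lmin T}}\Bigr\},\quad
\min\Bigl\{h\bar R,\,h\bar\sigma\sqrt{\tfrac L{\lmin T}}\Bigr\},\quad
\min\{h\bar R,\,h^2\bar R\eY\},\quad
\min\{h\bar R,\,h\bar\sigma\sqrt{\eR}\}.
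\]
The largest of these is at least $\Psi(L)/4$.\qed

\end{document}
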